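# Lazy Natural Policy Gradient Needs Only Polylogarithmically Many Policy Evaluations under General Smooth Parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often natural policy gradient (NPG) methods must evaluate their policy under a general smooth parametrization, with no lower bound on the Fisher information matrix. We assume that the score function can represent the advantage function up to a small error, either uniformly or in mean square under a covering distribution. In this setting: i) we propose a lazy NPG method that reaches $\varepsilon$-optimality, up to the approximation error, with $\mathcal O(\log^2(1/\varepsilon))$ policy evaluations; ii) we show that it needs $\tilde{\mathcal O}(\varepsilon^{-2})$ trajectories, a number that does not depend on the smoothness of the parametrization or on any eigenvalue bound; iii) we show that NPG itself needs $\Omega(\varepsilon^{-2})$ evaluations for every choice of stepsizes, even when the approximation error is zero. The upper bounds rest on one observation: along any approximate natural gradient path, the action values change slowly in logarithmic time. A single evaluation therefore remains usable over geometrically longer stretches of the path.

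## 1 Introduction

Policy gradient methods search a parametrized family of policies for one with a large expected return [20]. The natural policy gradient (NPG) method [8] preconditions the gradient with the Fisher information matrix. Equivalently, it fits the advantage function by a linear function of the score and moves along the fitted coefficient. Each iteration requires a *policy evaluation*, that is, a new estimate of the advantage function from interaction with the environment.

For general smooth parametrizations, the theory of NPG is built on *compatibility*, the assumption that this fit is accurate. Agarwal et al. [1] showed that $\mathcal O(\varepsilon^{-2})$ evaluations then suffice for global optimality. Liu, Zhang, Başar and Yin [11] reduced the count to $\mathcal O(\varepsilon^{-1})$ by also assuming that the Fisher matrix is uniformly positive definite, and later works adopted both assumptions [6, 12]. Naskar et al. [15] recently showed that the two assumptions together force every policy in the class to lie within the error floor already. The improved rate therefore certifies no progress over the initial policy.

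This reopens the question behind [11]: is the $\varepsilon^{-2}$ count the true price of a nonlinear parametrization? We show that it is the true count for NPG, and that it can be reduced exponentially by reusing each evaluation.

**Contributions.** Let $H=1/(1-\gamma)$ be the effective horizon.

First, we propose Lazy NPG, which refits its direction at every step but refreshes the advantage estimate only at geometrically spaced times. Under uniform compatibility and uniform initialization, its last iterate is $\varepsilon$-optimal after
$$\mathcal O\big(H^2\log|\mathcal A|\,\log^2(H/\varepsilon)\big)$$
evaluations (Theorem 4.4). This bound does not involve the number of states, the number of parameters, the curvature of the policy class, or a distribution mismatch coefficient. A mean-square version holds under a concentrability condition.

Second, we turn this into a sample complexity of $\tilde{\mathcal O}(\varepsilon^{-2})$ in which the nonlinearity of the policy class costs computation only (Theorem 4.7).

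Third, we prove that the rate of [1] is optimal for NPG and for every other deterministic method that evaluates its policy at each step (Theorem 4.9). Thus the $\mathcal O(\varepsilon^{-1})$ rate of [11] fails once the Fisher bound is removed. Table 1 compares these results with earlier ones.

**Related Work.**

**Fast Rates for (Natural) PG.** Geometrically increasing stepsizes give linear convergence for tabular policies [23] and log-linear policies [24]. Alfano et al. [2] extend this to general parametrizations by assuming that every mirror descent update can be represented in the class. Closure under policy improvement plays a similar role in [4], and [19] obtains sublinear rates under variational gradient dominance. Compatibility concerns only the tangent space at the current parameter, and it does not imply closure (Section 5).

**Reusing Evaluations.** Taking several parameter steps per batch is standard in PPO [18] and related surrogate methods [21, 22]. Fitting the direction under exploratory actions appears in [1, 15]. In particular, [15] obtains $\tilde{\mathcal O}(\varepsilon^{-2})$ samples under a one-sided compatibility condition and an eigenvalue bound on the exploratory regression matrix.

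**Techniques.** Müller and Cayci [13] showed that the exact tabular natural gradient flow traces the entropy-regularized optimal policies. We use a perturbed form of this fact, expressed through reward shaping [17], together with a total variance argument in the style of [3]. The lower bound adapts the chain function of Carmon et al. [5].

| Method | Policy class | Main condition | Policy evaluations |
|---|---|---|---|
| NPG [1] | smooth | compatibility | $\mathcal O(\varepsilon^{-2})$ |
| NPG [11], ANPG [12] | smooth | compatibility and a uniform Fisher bound | $\mathcal O(\varepsilon^{-1})$ |
| NPG [24] | log-linear | compatibility and coverage | $\mathcal O(\log\varepsilon^{-1})$ |
| AMPO [2] | general | representable updates and coverage | $\mathcal O(\log\varepsilon^{-1})$ |
| **NPG (Theorem 4.9)** | smooth | exact compatibility | $\Omega(\varepsilon^{-2})$ |
| **Lazy NPG (Theorem 4.4)** | smooth | Assumption 4.2 | $\mathcal O(\log^2\varepsilon^{-1})$ |

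*Table 1: Evaluations needed for $\varepsilon$-optimality up to the approximation error. The rows measure compatibility in different norms; see Section 4 and App. A.*

## 2 Preliminaries

### 2.1 Markov Decision Processes

We consider a discounted Markov decision process (MDP) whose state space $\mathcal S$ is a Borel subset of a Euclidean space. It has a finite action set $\mathcal A$, a transition kernel $P$, a reward $r\in[0,1]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. All functions below are measurable.

For a policy $\pi$ and a bounded reward $\varrho$, we write $V^\pi[\varrho]$, $Q^\pi[\varrho]$ and $A^\pi[\varrho]=Q^\pi[\varrho]-V^\pi[\varrho]$ for the value, action value and advantage. We omit the brackets when $\varrho=r$. Let $J(\pi)=\mathbb E_{s\sim\rho}V^\pi(s)$ and $J^\star=\sup_\pi J(\pi)$. For a function $u$ of the state, put
$$Pu(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}u(s'),\qquad P^\pi u(s)=\mathbb E_{a\sim\pi(\cdot|s)}Pu(s,a).$$

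We treat two settings at once. Each comes with a size $\langle u\rangle$ of a function of the state and a constant $C\ge1$.

- **Uniform setting.** Here $\langle u\rangle=\sup_s|u(s)|$ and $C=1$. No condition is placed on the dynamics.
- **Mean-square setting.** Here $\langle u\rangle=\mathbb E_{s\sim\nu}|u(s)|$ for a known distribution $\nu$. We require $\rho\le C\nu$ and $P(\cdot|s,a)\le C\nu$ for all $(s,a)$, which is the concentrability condition of [14].

For a function $g$ of the state and action, define
$$\operatorname{sp}(g)(s)=\max_a g(s,a)-\min_a g(s,a),\qquad \|g\|_{\rm sp}=\big\langle \operatorname{sp}(g)^2\big\rangle^{1/2}.$$
This seminorm ignores baselines that depend only on the state.

### 2.2 Natural Policy Gradient Methods

Let $\{\pi_\theta:\theta\in\mathbb R^d\}$ be a known family of positive policies with score $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. We abbreviate $J(\pi_\theta)$ and $A^{\pi_\theta}$ to $J(\theta)$ and $A^\theta$. The NPG update is
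$$\theta^{k+1}=\theta^k+\eta_k w^k,\qquad w^k\in\arg\min_w\ \mathbb E\big[(A^{\theta^k}(s,a)-w^\top\psi_{\theta^k}(s,a))^2\big],\tag{1}$$
where $(s,a)$ follows the discounted visitation measure of $\pi_{\theta^k}$. The minimum-norm solution is $(1-\gamma)F(\theta^k)^\dagger\nabla J(\theta^k)$, with $F$ the Fisher matrix. Our $w$ differs from that of [11] by the factor $1-\gamma$.

## 3 Lazy Natural Policy Gradient

The regression in (1) has two inputs that change with $\theta$. The score is known and can be recomputed freely, whereas the advantage must be estimated from the environment. Algorithm 1 updates them at different frequencies.

Fix $D\ge1$ with $\pi_{\theta^0}(a|s)\ge e^{-D}$ for all $(s,a)$. For a uniform initial policy, one can take $D=\max\{1,\log|\mathcal A|\}$.

> **Algorithm 1 (Lazy NPG).**
> **Input:** $\theta^0$, accuracy $\varepsilon$, number of epochs $K$, stepsize $\eta$, radius $W$, tolerances $\delta\ge0$ and $\Lambda\ge1$.
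>
> 1. Set $L=\log(4CH/\varepsilon)$ and $\tau_k=De^{kL/K}$ for $k=0,\dots,K$.
> 2. **for** $k=0,\dots,K-1$:
> 3. &emsp;Evaluate $\pi_{\theta^k}$ to obtain a bounded critic $f^k$ with $\|f^k-A^{\theta^k}\|_{\rm sp}\le\delta$.
> 4. &emsp;Set $n_k=\lceil(\tau_{k+1}-\tau_k)/\eta\rceil$, $\ \eta_k=(\tau_{k+1}-\tau_k)/n_k$ and $\theta^k_0=\theta^k$.
> 5. &emsp;**for** $j=0,\dots,n_k-1$:
> 6. &emsp;&emsp;Find $w^k_j$ with $\|w^k_j\|\le W$ and $\ \|(w^k_j)^\top\psi_{\theta^k_j}-f^k\|_{\rm sp}\le\Lambda\min_{\|w\|\le W}\|w^\top\psi_{\theta^k_j}-f^k\|_{\rm sp}$.
> 7. &emsp;&emsp;Set $\theta^k_{j+1}=\theta^k_j+\eta_kw^k_j$.
> 8. &emsp;Set $\theta^{k+1}=\theta^k_{n_k}$.
> 9. **return** $\theta^K$.

Only line 3 uses the environment. Line 6 is a convex problem in $w$, and solving it exactly gives $\Lambda=1$.

In the mean-square setting, line 6 can also be done by least squares. For a uniformly drawn action,
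$$\frac{\operatorname{sp}(g)^2}{2|\mathcal A|}\le\operatorname{Var}_a\, g(\cdot,a)\le\frac{\operatorname{sp}(g)^2}{4}.\tag{2}$$
Minimizing $\mathbb E_{s\sim\nu}\operatorname{Var}_a(w^\top\psi-f^k)$ over the ball therefore gives $\Lambda=\sqrt{|\mathcal A|/2}$ when $|\mathcal A|\ge2$.

## 4 Theoretical Results

We use two assumptions. The first is the regularity condition of [11].

**Assumption 4.1.** There are $G,M>0$ such that $\|\psi_\theta(s,a)\|\le G$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le M\|\theta-\theta'\|$ for all $\theta,\theta',s,a$.

**Assumption 4.2 (Compatibility).** There are $W>0$ and $\varepsilon_{\rm app}\ge0$ such that, for every $\theta$, some $w$ with $\|w\|\le W$ satisfies $\|w^\top\psi_\theta-A^\theta\|_{\rm sp}\le\varepsilon_{\rm app}$.

The quantity $\varepsilon_{\rm app}$ plays the role of $\sqrt{\varepsilon_{\rm bias}}$ in [1, 11]. Those works measure the error only under the optimal policy's visitation measure, so Assumption 4.2 asks for accuracy on more state-action pairs. On the other hand, it asks only that a good coefficient exist, and it allows a singular Fisher matrix. Section 5 gives examples with $\varepsilon_{\rm app}=0$ and a suboptimal initial policy, so the degeneracy found in [15] does not occur.

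### 4.1 A General Framework for Approximate NPG Paths

Let $\theta(t)$, $t\ge0$, be a continuous piecewise linear path that starts at $\theta^0$, and write $\pi_t=\pi_{\theta(t)}$. Its deviation $e_t$ from the exact natural gradient flow is defined by
$$\partial_t\log\pi_t(a|s)=A^{\pi_t}(s,a)+e_t(s,a).\tag{3}$$
Derivatives at breakpoints are taken from the right.

**Proposition 4.3.** Suppose that Assumption 4.1 holds and that $\int_0^t\|e_u\|_{\rm sp}\,du\le D$. With $\tau=t+D$, we have
$$J^\star-J(\pi_t)\le\frac{4CHD}{\tau},\tag{4}$$
$$\|\partial_tQ^{\pi_t}\|_\infty\le180\Big(\frac{CHD}{\tau}\Big)^2+\frac{CH}{2}\|e_t\|_{\rm sp}^2.\tag{5}$$

The proof is in App. C. The idea is that integrating (3) identifies $\log(\pi_t/\pi_0)$, up to the accumulated error, with a shaped version of the reward $t\,r$. The advantage of $\pi_t$ is then about $1/t$ times the advantage of its own log-likelihood ratio, whose second moment under $\pi_t$ is bounded. The speed of $Q^{\pi_t}$ is a discounted sum of squared advantages, so it decays like $t^{-2}$.

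To see how this is used, freeze the critic while $\tau$ grows by a factor $1+\beta$. By (5), the critic goes stale by $\mathcal O(\beta/\tau)$ over a time span $\beta\tau$. Each epoch therefore adds $\mathcal O(\beta^2)$ to the accumulated error, regardless of $\tau$. By (4), only $L/\beta$ epochs are needed, so a value $\beta\asymp1/L$ keeps the total error bounded.

### 4.2 Global Convergence Results

**Theorem 4.4.** Suppose that Assumptions 4.1 and 4.2 hold. Let $\varepsilon\in(0,H]$ satisfy
$$\max\{\varepsilon_{\rm app},\delta\}\le\frac{\varepsilon}{32\Lambda CH}.$$
In Algorithm 1, take
$$K=\big\lceil3000\,\Lambda C^2H^2D\,L^2\big\rceil,\qquad \eta=\frac{\varepsilon}{64\,CHMW^2},$$
where $L=\log(4CH/\varepsilon)$. Then
$$J^\star-J(\theta^K)\le\varepsilon.$$
In total, the algorithm performs $K$ policy evaluations and at most $K+256\,C^2H^2MW^2D/\varepsilon^2$ parameter updates.

**Remark 4.5.** In the uniform setting with $\Lambda=1$, the smallest admissible $\varepsilon$ is $\mathcal O(\varepsilon_{\rm app}/(1-\gamma))$, which has the same form as the error floor in [1, 11]. The guarantee is for the last iterate. The constants $M$ and $W$ affect only the updates that need no new data.

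**Remark 4.6.** The proof also shows that
$$\big\|\log\pi_{\theta^{k+1}}-\log\pi_{\theta^k}-(\tau_{k+1}-\tau_k)f^k\big\|_{\rm sp}\le 2DL/K.\tag{6}$$
Each epoch thus carries out a mirror descent step with a geometrically growing stepsize, up to a small error. For this schedule, the representability of the updates assumed in [2] follows from compatibility.

We next build the critics from rollouts. In the mean-square setting, the agent can restart from $s\sim\nu$. In the uniform setting, it can restart from any chosen state. Each trajectory has expected length $H$.

**Theorem 4.7.** There is an absolute constant $c$ with the following property. Suppose that Assumptions 4.1 and 4.2 hold, and let $\varepsilon\in(0,H]$ and $\zeta\in(0,1)$. Run Algorithm 1 with $\Lambda=1$, the parameters of Theorem 4.4, and the critics of App. E. Then $J^\star-J(\theta^K)\le\varepsilon$ with probability at least $1-\zeta$ in each of the following cases.

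1. In the uniform setting, if $\varepsilon\ge c\sqrt d\,H\varepsilon_{\rm app}$. The algorithm samples $\tilde{\mathcal O}\big(d^2DH^6/\varepsilon^2\big)$ trajectories.
2. In the mean-square setting, if $\varepsilon\ge c\sqrt{|\mathcal A|}\,CH\varepsilon_{\rm app}$. The algorithm samples $\tilde{\mathcal O}\big(|\mathcal A|\,d\,DC^4H^6/\varepsilon^2\big)$ trajectories.

Here $\tilde{\mathcal O}$ hides logarithms of the displayed quantities and of $1/\zeta$.

**Remark 4.8.** The NPG bound of [11] is $\mathcal O(H^6\varepsilon^{-3})$, with a constant polynomial in $G$, $M$ and the inverse of the Fisher bound. The $\varepsilon^{-2}$ bounds of [6, 12, 15] also rely on eigenvalue bounds. The sample sizes in Theorem 4.7 involve no eigenvalue and none of $G$, $M$, $W$.

Finally, we show that reusing evaluations is essential. Call a method *local* if it deterministically selects points $\theta^1,\theta^2,\dots$, and at each point learns only the germ of the map $\theta\mapsto\pi_\theta$ there. It may know the MDP. It therefore has access to $J$, $\nabla J$, $F$ and all their derivatives at its points. Its output counts as one of the points.

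**Theorem 4.9.** There is an absolute constant $c>0$ with the following property. Let $\gamma\in(0,1)$, $M,W>0$ and $\varepsilon\in(0,H/4]$, and suppose that
$$N=\big\lfloor cMW^2H^2/\varepsilon^2\big\rfloor\ge1.$$
For every local method in dimension $d=2N$, there are an MDP with one state and two actions, and a policy class with $\pi_0$ uniform, such that:

1. Assumptions 4.1 and 4.2 hold with constants $G=\sqrt M$, $M$, $W$ and $\varepsilon_{\rm app}=0$.
2. At every $\theta$, the minimum-norm solution of (1) has zero residual and norm at most $W$.
3. $J^\star-J(\theta^j)>\varepsilon$ for all $j\le N$.

**Remark 4.10.** Exact NPG with any stepsizes is local and evaluates its policy at every point. Theorem 4.9 therefore shows that the bound of [1] is tight, including its dependence on $M$, $W$ and $H$. Algorithm 1 with exact critics is local as well. Hence its $\varepsilon^{-2}$ count of parameter updates cannot be improved, while its number of evaluations is exponentially smaller than that of NPG.

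## 5 Examples

Assumption 4.2 holds with $\varepsilon_{\rm app}=0$ for tabular softmax policies, and for log-linear policies whose action values are linear in the features with bounded coefficients. On a finite state space, it also holds for any softmax network whose logit Jacobian has a uniformly bounded right inverse.

A nonlinear example with few parameters is the class of soft-optimal policies [25]. Given bounded features $\phi(s,a)\in\mathbb R^d$, let
$$q_\theta=\theta^\top\phi+\gamma Pv_\theta,\qquad v_\theta(s)=\log\sum_ae^{q_\theta(s,a)},\qquad\pi_\theta=e^{q_\theta-v_\theta}.$$
Differentiating these equations gives $\psi_\theta=A^{\pi_\theta}[\phi]$, coordinate by coordinate. The score is therefore bounded and Lipschitz. If $r=w^\top\phi$, then $A^\theta=w^\top\psi_\theta$ for every $\theta$, however large the state space is.

Compatible classes need not be closed under policy improvement. Consider two decision states and an absorbing state with zero reward.

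- At $s_2$, actions 1 and 2 earn $1$ and $0$, and both terminate.
- At $s_1$, action 1 moves to $s_2$ with no reward. Action 2 earns $3\gamma/4$ and terminates.

Let $d=1$, and let the log-odds of action 1 be $\theta$ at $s_2$ and $\gamma\log\frac{1+e^\theta}{2}-\frac{3\gamma\theta}{4}$ at $s_1$. In both states, the derivative of the log-odds equals the difference of the two action values. So Assumption 4.2 holds with $W=1$ and $\varepsilon_{\rm app}=0$. The greedy policy for $\theta=0$ plays action 2 at $s_1$, yet no policy in the class gives that action probability above $0.54$.

## 6 Concluding Remarks

We have shown that compatible nonlinear policy classes can be optimized with polylogarithmically many policy evaluations and no Fisher bound, whereas NPG needs $\varepsilon^{-2}$ evaluations on the same classes. The analysis combines a global bound on the suboptimality with a bound on the speed of the action values, both derived from one reward shaping identity.

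Three questions remain open. The first is whether the count $H^2\log^2(1/\varepsilon)$ can be reduced to the $H\log(1/\varepsilon)$ of tabular policy iteration. The second is whether a comparable result holds when compatibility is assumed only under the optimal policy's visitation measure. The third is whether the restarts in Theorem 4.7 can be replaced by online exploration.

## References

[1] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

[2] C. Alfano, R. Yuan, P. Rebeschini. A novel framework for policy mirror descent with general parameterization and linear convergence. *NeurIPS*, 2023.

[3] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[4] J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.

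[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[6] I. Fatkhullin, A. Barakat, A. Kireeva, N. He. Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. *ICML*, 2023.

[7] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[8] S. Kakade. A natural policy gradient. *NeurIPS*, 2001.

[9] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

[10] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[11] Y. Liu, K. Zhang, T. Başar, W. Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. *NeurIPS*, 2020. arXiv:2211.07937.

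[12] W. U. Mondal, V. Aggarwal. Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. *AISTATS*, 2024.

[13] J. Müller, S. Cayci. Essentially sharp estimates on the entropy regularization error in discrete discounted Markov decision processes. Preprint, 2024.

[14] R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.

[15] A. Naskar, S. Ganesh, N. Saxena, W. U. Mondal, V. Aggarwal. Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.

[16] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

[18] J. Schulman, F. Wolski, P. Dhariwal, A. Radford, O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

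[19] U. Sherman, T. Koren, Y. Mansour. Convergence of policy mirror descent beyond compatible function approximation. *ICML*, 2025.

[20] R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

[21] M. Tomar, L. Shani, Y. Efroni, M. Ghavamzadeh. Mirror descent policy optimization. *ICLR*, 2022.

[22] S. Vaswani et al. A general class of surrogate functions for stable and efficient reinforcement learning. *AISTATS*, 2022.

[23] L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.

[24] R. Yuan, S. Du, R. Gower, A. Lazaric, L. Xiao. Linear convergence of natural policy gradient methods with log-linear policies. *ICLR*, 2023.

[25] B. Ziebart, J. A. Bagnell, A. Dey. Modeling interaction via the principle of maximum causal entropy. *ICML*, 2010.

---

# Supplementary Materials

## A Derivation of Previous Complexity Bounds

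The NPG regret lemma [1, Lemma 34] bounds the suboptimality of the best of $K$ iterates by $HW\sqrt{2M\log|\mathcal A|/K}$ plus the approximation error. This gives $K=2MW^2H^2\log|\mathcal A|/\varepsilon^2$.

The entries for [11, Theorem 4.9] and [12] are their numbers of outer iterations. The entries for [2, 24] come from their linear rates, whose contraction factors depend on distribution mismatch coefficients.

## B Helper Lemmas

For a policy $\pi$ and a bounded function $u$ of the state, define
$$\mathcal G^\pi u=\gamma P(I-\gamma P^\pi)^{-1}u,\qquad\text{so that}\qquad \mathcal G^\pi u(s,a)=\mathbb E_\pi\Big[\sum_{h\ge1}\gamma^hu(s_h)\,\Big|\,s_0=s,\ a_0=a\Big].$$
This operator is linear and preserves inequalities. In both settings, $\langle\cdot\rangle$ is a monotone seminorm with $\langle1\rangle=1$ and $\langle u\rangle\le\langle u^2\rangle^{1/2}$.

**Lemma B.1.** For every $\pi$ and every bounded $u$,
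$$\|\mathcal G^\pi u\|_\infty\le CH\langle u\rangle,\qquad\Big|\mathbb E_{\rho,\pi}\sum_{h\ge0}\gamma^hu(s_h)\Big|\le CH\langle u\rangle.$$

*Proof.* The law of each $s_h$ in these sums is either $\rho$ or a mixture of transition distributions. In both settings, it follows that $\mathbb E|u(s_h)|\le C\langle u\rangle$. Now sum over $h$. ∎

**Lemma B.2.** Let $\varrho$ be a bounded reward, and put
$$q(s)=\mathbb E_{a\sim\pi}\,\varrho(s,a)^2,\qquad v(s)=\mathbb E_{a\sim\pi}\,A^\pi[\varrho](s,a)^2.$$
Then $\mathcal G^\pi v\le10(CH)^2\langle q\rangle$.

*Proof.* Let $m(s)=\mathbb E_{a\sim\pi}\varrho(s,a)$ and $U=V^\pi[\varrho]$. Then $U=m+\gamma P^\pi U$ and $|m|\le\sqrt q$. We have
$$v=\operatorname{Var}_{a\sim\pi}(\varrho+\gamma PU)\le2q+2\operatorname{Var}_{a\sim\pi}(\gamma PU).$$
By Jensen's inequality,
$$\operatorname{Var}_{a\sim\pi}(\gamma PU)\le\gamma^2P^\pi(U^2)-(U-m)^2\le(\gamma P^\pi-I)(U^2)+2mU.$$
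Since $\gamma P^\pi U=\mathbb E_{a\sim\pi}\mathcal G^\pi m$, Lemma B.1 gives $|\gamma P^\pi U|\le CH\langle q\rangle^{1/2}$. Hence $mU\le q+CH\langle q\rangle^{1/2}\sqrt q$, and
$$v\le6q+4CH\langle q\rangle^{1/2}\sqrt q+2(\gamma P^\pi-I)(U^2).$$
Apply $\mathcal G^\pi$ to both sides. The last term becomes $-2\gamma P(U^2)\le0$. By Lemma B.1, the other two contribute at most $6CH\langle q\rangle+4(CH)^2\langle q\rangle$. ∎

**Lemma B.3.** Under Assumption 4.1, along each linear piece of the path,
$$\partial_tQ^{\pi_t}=\mathcal G^{\pi_t}g_t,\qquad g_t(s)=\mathbb E_{a\sim\pi_t}\big[(A^{\pi_t}+e_t)A^{\pi_t}\big].$$

*Proof.* Subtracting the Bellman equations of two policies gives
$$V^{\pi'}-V^\pi=(I-\gamma P^{\pi'})^{-1}\sum_a\big(\pi'(a|\cdot)-\pi(a|\cdot)\big)A^\pi(\cdot,a).$$
By Assumption 4.1, $t\mapsto\pi_t(a|s)$ is continuously differentiable on each piece, uniformly in $(s,a)$. By (3), its derivative is $\pi_t(A^{\pi_t}+e_t)$. Take difference quotients in the supremum norm, and use $Q^\pi=r+\gamma PV^\pi$. ∎

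## C Proof of Proposition 4.3

**The shaping identity.** Both $\partial_t\log\pi_t$ and $A^{\pi_t}$ have mean zero under $\pi_t(\cdot|s)$. So does $e_t$, and therefore $\max_a|e_t(s,a)|\le\operatorname{sp}(e_t)(s)$. Define the bounded functions
$$E=\int_0^te_u\,du,\qquad\mathcal E=\int_0^t\operatorname{sp}(e_u)\,du,\qquad Y=\int_0^tV^{\pi_u}\,du.$$
Then $|E(s,a)|\le\mathcal E(s)$. By Minkowski's inequality and the hypothesis, $\langle\mathcal E^2\rangle^{1/2}\le D$.

Integrate (3), using $A^{\pi_u}=r+\gamma PV^{\pi_u}-V^{\pi_u}$, and add $Dr$ to both sides. This gives
$$\varrho:=\log\frac{\pi_t}{\pi_0}-E+Dr=\tau r+\gamma PY-Y.\tag{7}$$
The term $\gamma PY-Y$ telescopes in every expected discounted sum. Hence, for every policy $\pi$,
$$V^\pi[\varrho]=\tau V^\pi-Y,\qquad A^\pi[\varrho]=\tau A^\pi.\tag{8}$$

**Bounding the suboptimality.** Since $\pi_0\ge e^{-D}$ and $r\le1$, the first expression in (7) gives $\varrho\le2D+\mathcal E$. Since $r\ge0$ and relative entropy is nonnegative, it also gives $\mathbb E_{a\sim\pi_t}\varrho\ge-\mathcal E$. By (8) and Lemma B.1, every policy $\pi$ satisfies
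$$\tau\big(J(\pi)-J(\pi_t)\big)=\mathbb E_\rho\big[V^\pi[\varrho]-V^{\pi_t}[\varrho]\big]\le2HD+2CH\langle\mathcal E\rangle\le4CHD.$$
This proves (4).

**Bounding the speed.** Actions with $\pi_t\ge\pi_0$ have $\log^2(\pi_t/\pi_0)\le D^2$. For the remaining actions, apply the inequality $\log^2y\le y$, valid for $y\ge1$, to $y=\pi_0/\pi_t$. Together these give
$$\mathbb E_{a\sim\pi_t}\log^2\frac{\pi_t}{\pi_0}\le D^2+1\le2D^2.$$
The function $q=\mathbb E_{a\sim\pi_t}\varrho^2$ therefore satisfies $q\le3(2D^2+\mathcal E^2+D^2)$, and so $\langle q\rangle\le12D^2$.

Put $v_t=\mathbb E_{a\sim\pi_t}(A^{\pi_t})^2$. By (8) and Lemma B.2,
$$\mathcal G^{\pi_t}v_t\le120\,(CHD/\tau)^2.$$
The function $g_t$ of Lemma B.3 satisfies $|g_t|\le\frac32v_t+\frac12\operatorname{sp}(e_t)^2$. Apply $\mathcal G^{\pi_t}$, and use Lemma B.1 on the second term. This proves (5). ∎

## D Proof of Theorem 4.4

Join the inner iterates into a path that moves with velocity $w^k_j$ for time $\eta_k$. Write $\tau=t+D$ as before. Epoch $k$ then corresponds to $\tau\in[\tau_k,\tau_{k+1}]$, and it starts at time $t_k=\tau_k-D$. Note that $L>1$ and $\tau_K=4CHD/\varepsilon$.

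For $t\in[t_k,t_{k+1}]$, define the drift of the action values by
$$\Gamma_k(t)=\sup_{t_k\le u\le t}\|Q^{\pi_u}-Q^{\pi_{t_k}}\|_\infty.$$
It is continuous and vanishes at $t_k$.

**Bounding the error by the drift.** Let $t$ lie in the step that starts at $\theta^k_j$, and write $w=w^k_j$. Since $\|\cdot\|_{\rm sp}$ ignores baselines, every $u\in[t_k,t]$ satisfies
$$\|f^k-A^{\pi_u}\|_{\rm sp}\le\delta+2\Gamma_k(t).\tag{9}$$
Apply (9) at the start of the step, together with Assumption 4.2 at $\theta^k_j$. The minimum in line 6 is then at most $\varepsilon_{\rm app}+\delta+2\Gamma_k(t)$. By Assumption 4.1, $|w^\top(\psi_{\theta(t)}-\psi_{\theta^k_j})|\le MW^2\eta$. Hence
$$\|w^\top\psi_{\theta(t)}-f^k\|_{\rm sp}\le2MW^2\eta+\Lambda\big(\varepsilon_{\rm app}+\delta+2\Gamma_k(t)\big).\tag{10}$$
We have $e_t=w^\top\psi_{\theta(t)}-A^{\pi_t}$. Adding (9) and (10) gives
$$\|e_t\|_{\rm sp}\le\xi+4\Lambda\Gamma_k(t),\qquad \xi:=2MW^2\eta+\Lambda\varepsilon_{\rm app}+2\Lambda\delta\le\frac{\varepsilon}{8CH}=\frac{D}{2\tau_K}.\tag{11}$$

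**Bounding the drift.** We claim that, for every $k$ and every $t\in[t_k,t_{k+1}]$,
$$(t+D)\,\Gamma_k(t)<\frac{D}{8\Lambda L}.\tag{12}$$
Suppose not. Take the first epoch $k$ in which (12) fails, and the first time $t^\star>t_k$ in that epoch at which it does. For all $t<t^\star$, inequality (11) gives
$$\|e_t\|_{\rm sp}\le\frac{D}{2\tau_K}+\frac{D}{2L\tau}\le\frac D\tau.$$
Integrating the middle expression, we obtain
$$\int_0^t\|e_u\|_{\rm sp}\,du\le\frac D2+\frac{D}{2L}\log\frac{\tau_K}{\tau_0}=D.\tag{13}$$
Proposition 4.3 therefore applies at all these times, and it yields $\|\partial_tQ^{\pi_t}\|_\infty\le181(CHD/\tau)^2$.

Now integrate from $t_k$ to $t^\star$. With $\tau^\star=t^\star+D$,
$$\tau^\star\,\Gamma_k(t^\star)\le181(CHD)^2\Big(\frac{\tau^\star}{\tau_k}-1\Big)\le181(CHD)^2\cdot\frac{2L}{K}\le\frac{362}{3000}\cdot\frac{D}{\Lambda L}<\frac{D}{8\Lambda L}.$$
The second inequality uses $e^x-1\le2x$ for $x=L/K\le1$. This contradicts the choice of $t^\star$, so (12) holds.

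**Conclusion.** Inequality (13) now holds along the whole path. By (4),
$$J^\star-J(\theta^K)\le4CHD/\tau_K=\varepsilon.$$
The number of parameter updates is $\sum_kn_k\le K+\tau_K/\eta$, which is the stated bound.

Finally, (11) and (12) show that the right side of (10) is at most $D/\tau_k$. Integrating (10) over epoch $k$ gives (6). ∎

## E Sampling Procedures and Proof of Theorem 4.7

Fix an epoch and condition on its parameter $\theta=\theta^k$. Put $\delta=\varepsilon/(32CH)$. For a triple $z=(s,a,a')$, let
$$x(z)=\psi_\theta(s,a)-\psi_\theta(s,a'),\qquad m(z)=A^\theta(s,a)-A^\theta(s,a').$$

One trajectory yields an unbiased estimate of $m(z)$, as follows. Draw a fair sign $\sigma$, and draw $T$ with $\Pr(T=h)=(1-\gamma)\gamma^h$ for $h\ge0$. Start at $s$, play $a$ if $\sigma=1$ and $a'$ otherwise, and then follow $\pi_\theta$. Return
$$y=2\sigma H\,r(s_T,a_T).$$
Then $\mathbb E[y\,|\,z]=m(z)$ and $|y|\le2H$.

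In each setting, we first construct a critic whose error is at most $\delta/3$ with probability at least $3/4$.

**Uniform setting.** We use optimal design, as in [10]. The Kiefer–Wolfowitz theorem [9] states that a compact set spanning $\mathbb R^p$ carries a probability measure on at most $p(p+1)/2$ points whose second moment matrix $\Sigma$ satisfies $x^\top\Sigma^{-1}x\le p$ on the set.

Apply it to the closure of $\{x(z)\}$ within its span, and move the support points slightly into $\{x(z)\}$. We obtain at most $d^2$ triples $z_i$ with weights $\mu_i>0$ such that
$$x(z)^\top\Sigma^\dagger x(z)\le2d\quad\text{for all }z,\qquad\Sigma=\sum_i\mu_i\,x(z_i)x(z_i)^\top,$$
and every $x(z)$ lies in the range of $\Sigma$. Let $\bar y_i$ be the average of $\lceil n\mu_i\rceil$ estimates at $z_i$. Set
$$\hat w=\Sigma^\dagger\sum_i\mu_i\,x(z_i)\,\bar y_i,\qquad f=\hat w^\top\psi_\theta.$$

Let $w$ be the vector from Assumption 4.2, so that $|m(z)-w^\top x(z)|\le\varepsilon_{\rm app}$ for all $z$. Least squares is an orthogonal projection in $L^2(\mu)$. Hence
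$$\|\hat w-w\|_\Sigma\le\varepsilon_{\rm app}+\Big\|\sum_i\mu_i\,x(z_i)\big(\bar y_i-m(z_i)\big)\Big\|_{\Sigma^\dagger}.$$
By independence, the last norm has second moment at most
$$\sum_i\mu_i^2\,\|x(z_i)\|^2_{\Sigma^\dagger}\,\frac{4H^2}{n\mu_i}\le\frac{4H^2d}{n}.$$
Markov's inequality then gives, with probability at least $3/4$,
$$\|f-A^\theta\|_{\rm sp}\le\varepsilon_{\rm app}+\sqrt{2d}\,\big(\varepsilon_{\rm app}+4H\sqrt{d/n}\big).$$
If $c$ is large enough, this is at most $\delta/3$ for some $n=\mathcal O(d^2H^4/\varepsilon^2)$. The critic uses at most $n+d^2$ trajectories.

**Mean-square setting.** We use the following result [7, Theorem 11.3]. Suppose that a regression function $m$ satisfies $|m|\le B$, and that the conditional variance of the response is at most $\sigma_0^2$. Let $\hat m$ be the least squares estimate from $n$ independent samples over a linear space $\mathcal F$ of dimension at most $d$, truncated to $[-B,B]$. Then, for an absolute constant $c'$,
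$$\mathbb E\|\hat m-m\|_{L^2}^2\le c'\max\{\sigma_0^2,B^2\}\frac{d(1+\log n)}{n}+8\inf_{g\in\mathcal F}\|g-m\|_{L^2}^2.$$

Apply it with $s\sim\nu$, independent uniform actions $a$ and $a'$, the space $\mathcal F=\{w^\top x(\cdot):w\in\mathbb R^d\}$, and $B=H$, $\sigma_0=2H$. By Assumption 4.2, the infimum is at most $\varepsilon_{\rm app}^2$. Set
$$f(s,a)=\frac1{|\mathcal A|}\sum_{a'}\hat m(s,a,a').$$
By (2) and Jensen's inequality, $\|f-A^\theta\|_{\rm sp}^2\le2|\mathcal A|\,\|\hat m-m\|_{L^2}^2$. If $c$ is large enough, Markov's inequality gives error at most $\delta/3$ with probability at least $3/4$, for some $n=\tilde{\mathcal O}(|\mathcal A|\,d\,C^2H^4/\varepsilon^2)$.

**Boosting the confidence.** We use the selection rule of [16]. Build $\lceil8\log(K/\zeta)\rceil$ independent critics. By Hoeffding's inequality, with probability at least $1-\zeta/K$, more than half of them are within $\delta/3$ of $A^\theta$.

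Select a critic that is within $2\delta/3$ of more than half of the critics, or an arbitrary one if there is none. These distances can be computed without the environment. On the event above, such a critic exists. It is also within $2\delta/3$ of an accurate critic, so its error is at most $\delta$.

A union bound over the epochs shows that line 3 succeeds throughout with probability at least $1-\zeta$. Theorem 4.4 then gives $J^\star-J(\theta^K)\le\varepsilon$. Multiplying the cost of one critic by $K\lceil8\log(K/\zeta)\rceil$ gives the two sample sizes. ∎

## F Proof of Theorem 4.9

**A chain without stationary points.** Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\Phi(x)=4+2\arctan x$. Then $0<\Phi<8$, $\Phi'>0$, and $\Phi'\ge1$ on $[-1,1]$. For $x\in\mathbb R^N$, with the convention $x_0=1$, define
$$b(x)=\sum_{i=1}^N\big[\Psi(x_{i-1})\Phi(x_i)-\Psi(-x_{i-1})\Phi(-x_i)\big]+\int_0^{x_N}\big(\Psi(y)+\Psi(-y)\big)\,dy.$$
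The sum has the form used in [5]. The integral is added to keep the gradient large everywhere. The function $b$ has four properties.

(a) *We have $\|\nabla b(x)\|\ge1$ for all $x$.* Every term in every partial derivative of $b$ is nonnegative. If some $|x_j|<1$, take the first such $j$. Then $|x_{j-1}|\ge1$, so $\partial_jb\ge\Phi'(x_j)\ge1$. Otherwise $|x_N|\ge1$, and the integral gives $\partial_Nb\ge1$.

(b) *We have $\|\nabla b\|\le c_0\sqrt N$ and $\|\nabla^2b\|\le c_0$ for an absolute constant $c_0$.* The first and second partial derivatives are bounded by absolute constants, and the Hessian is tridiagonal.

(c) *If $x_j=\dots=x_N=0$, then near $x$ the function $b$ depends only on the first $j$ coordinates.* This holds because $\Psi(\pm y)=0$ for $|y|\le\frac12$.

(d) *If $x_N=0$, then $b(x)-b(0)\le8N$.* The integral vanishes, each summand is less than $8$, and $b(0)>0$.

**The instance.** Put
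$$\Delta=\frac{4\varepsilon}{H},\qquad\alpha=\frac\Delta W,\qquad\lambda=\frac{2c_0\alpha}{M},\qquad c_1=\max\{c_0^2,16c_0\}.$$
With $c=1/(16c_1)$, we have $N=\lfloor M/(c_1\alpha^2)\rfloor$.

The MDP has a single state. Action 1 earns $\Delta\le1$ and action 2 earns $0$. For a matrix $U\in\mathbb R^{2N\times N}$ with orthonormal columns $u_1,\dots,u_N$, let the log-odds of action 1 be
$$\ell(\theta)=\alpha\lambda\big(b(U^\top\theta/\lambda)-b(0)\big).$$
The policy at $\theta=0$ is uniform. By (a) and (b),
$$\alpha\le\|\nabla\ell\|\le\sqrt M,\qquad\|\nabla^2\ell\|\le M/2.$$

Write $p=\pi_\theta(1)$. Then
$$\psi_\theta(a)=(\mathbf 1\{a=1\}-p)\,\nabla\ell(\theta),\qquad A^\theta(a)=(\mathbf 1\{a=1\}-p)\,\Delta.$$
It follows that $\|\psi_\theta\|\le\sqrt M$ and $\|\nabla_\theta\psi_\theta\|\le\|\nabla^2\ell\|+\frac14\|\nabla\ell\|^2\le M$. The minimum-norm solution of (1) is $\Delta\nabla\ell/\|\nabla\ell\|^2$. It has zero residual, and its norm is at most $\Delta/\alpha=W$. This proves claims 1 and 2 for every $U$.

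**Choosing $U$.** We construct the columns while running the method. When it selects $\theta^j$ with $j\le N$, choose a unit vector $u_j$ orthogonal to $\theta^1,\dots,\theta^j$ and to $u_1,\dots,u_{j-1}$. This is possible because $2j-1<2N$.

All later columns will also be orthogonal to $\theta^j$. By (c), the germ of $\ell$ at $\theta^j$ is therefore determined by $u_1,\dots,u_j$. We can thus answer the query before choosing the remaining columns, and every answer agrees with the final instance.

By construction, $u_N^\top\theta^j=0$ for all $j\le N$. Property (d) gives
$$\ell(\theta^j)\le8N\alpha\lambda\le\frac{16c_0}{c_1}\le1.$$
Consequently,
$$J^\star-J(\theta^j)=H\Delta\big(1-\pi_{\theta^j}(1)\big)\ge\frac{4\varepsilon}{1+e}>\varepsilon,$$
which proves claim 3. ∎
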